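# Minimax sample complexity of FIR identification of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many data points any method needs to estimate the expected squared prediction error of all $n$th order FIR models in the unit ball, to accuracy $K$ and with probability $1-\eta$. The input is iid with zero mean and unit variance, and the output power is at most one. The prediction errors satisfy the bounded ratio of means condition of Weyer, Williamson and Mareels, with $p\ge2$ and a constant above its white noise value. For small $K$ and $\eta$, and nonlinear systems with memory $L\ge n$, the answer is of order
$$K^{-2}\big(L\ln(1/\eta)+n\ln\min(n,1/K)\big).$$
The second logarithm is unavoidable for every estimator and every admissible input law. If finite memory is weakened to independence of every $L$th data point, the answer becomes $K^{-2}L(n+\ln(1/\eta))$, provided the input is sub-Gaussian and $L\le e^{n/K}$. Thus, for $L$ proportional to $n$, the known quadratic sample size is optimal under the independence property used to derive it, while under finite memory it can be made linear at any fixed accuracy.

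**Keywords:** System identification, Sample complexity, Minimax lower bounds, FIR models, Best linear approximation.

## 1 Introduction

This paper concerns the limits of fitting a finite impulse response (FIR) model to a system which need not be linear. With regressor $\phi(t)=[u(t-1),\ldots,u(t-n)]^T$ and prediction error $\epsilon(t,\theta)=y(t)-\phi^T(t)\theta$, the quality of a model is
$$V(\theta)=E\epsilon^2(t,\theta).$$
Least squares (LS) replaces this unknown function by
$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta).$$

Weyer, Williamson and Mareels (1995), henceforth WWM, asked how long a record must be before $V$ can be approximated uniformly in $\theta$. They kept data points far enough apart to be independent and applied Vapnik's risk minimisation bounds. Order $n$ such points suffice, and their spacing is at least $n$, so the resulting sample size is quadratic in $n$. Could a method which uses all the data do better, and by how much?

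We answer this up to constant factors, for the normalised problem of section 2 and for small $K$ and $\eta$.

| Assumption on the system ($L\ge n$) | Optimal sample size |
|---|---|
| Memory $L$ | $K^{-2}\big(L\ln(1/\eta)+n\ln\min(n,1/K)\big)$ |
| Every $L$th data point independent (sub-Gaussian input, $L\le e^{n/K}$) | $K^{-2}\big(L\ln(1/\eta)+nL\big)$ |

The main result is the lower bound behind the first line. For large $n$ and $N\ge n$, every estimate of the best FIR model has squared error at least of order
$$\frac nN\ln\min\Big(n,\frac{2N}n\Big),$$
with probability above $1/10$, for some system of memory $n$. If the input law has no atoms, this system can be taken noise free. The familiar rule that the error is the number of parameters divided by the number of data points therefore fails by an unbounded factor, whatever the estimator.

Several later works come close to this question. For linear FIR systems with sub-Gaussian input and independent noise, Djehiche, Mazhar and Rojas (2021) obtain squared error of order $n/N$ once $N$ exceeds a multiple of $n\ln n$. Their results for nonlinear systems compare with the best fit on the observed inputs, rather than with the minimiser of $V$. Ziemann, Tu, Pappas and Matni (2023) treat $V$ for general mixing data. Their bound is expressed through a block variance, and its burn-in is at least the dimension times the block length, which here is again quadratic.

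Bresler, Jain, Nagaraj, Netrapalli and Wu (2020) show that discarding data is minimax optimal, up to logarithms, for misspecified regression on Markov chains. Their lower bound is free to choose the chain of regressors. Ours is a fixed shift register, and the first line of the table shows that their conclusion does not carry over to FIR models of finite memory systems.

It is known that undermodelling and nonlinear distortion can increase the variance of standard estimates (Hildebrand and Gevers (2004), Schoukens and Pintelon (2010)). It is also known that the periodogram of white noise has peaks of logarithmic height (Davis and Mikosch (1999)), and that such peaks govern the norm of random Toeplitz matrices (Meckes (2007)). We show that a causal system can use these peaks to make its best linear approximation harder for every method to estimate, and we find the exact order of the effect.

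Section 2 sets up the problem. Section 3 treats finite memory systems, section 4 treats the larger class, and section 5 concludes. The proofs are in the appendix.

## 2 FIR models

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_\nu=(E|X|^\nu)^{1/\nu}$ for a random variable $X$.

**Framework for Identification**

**A1** The input is iid with a fixed known law, with $Eu(t)=0$, $Eu^2(t)=1$ and $E|u(t)|^{2p}<\infty$ for a given $p\ge2$.

**A2** The system is causal and time invariant:
$$y(t)=f\big(u(t-1),u(t-2),\ldots;\,w(t),w(t-1),\ldots\big).$$
Here $w$ is an unobserved iid vector sequence independent of $u$. Both $f$ and the law of $w$ are unknown. The output is normalised so that $Ey^2(t)\le1$. We observe the data points $(\phi(t),y(t))$, $t=1,\ldots,N$.

**A3** *Bounded ratio of means.* For all $\theta\in R^n$,
$$\|\epsilon(t,\theta)\|_{2p}^2\le\tau\,\|\epsilon(t,\theta)\|_2^2 .$$
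Here $\tau>\tau_0$, where $\tau_0$ is the smallest constant which works for all $n$ when $y$ is Gaussian white noise independent of $u$.

**A4** *Finite memory.* For a known $L\ge n$, $f$ depends only on $u(t-1),\ldots,u(t-L)$ and $w(t),\ldots,w(t-L+1)$.

**End Framework**

The inequality in **A3** is assumption F6 of WWM. The constant $\tau_0$ is finite by the Marcinkiewicz–Zygmund inequality, and equals $\sqrt3$ for Gaussian input and $p=2$. Taking $\theta=0$, and letting $\theta$ tend to infinity along a ray, gives
$$\|y(t)\|_4^2\le\tau V(0),\qquad \|v^T\phi(t)\|_4^2\le\tau\|v\|^2. \tag{1}$$
Throughout, $c$, $C$, $K_0$, $n_0$ and $L_0$ are positive constants depending only on the input law, $p$ and $\tau$. Their values may change between occurrences.

The best FIR model is $\theta^*=E\phi(t)y(t)$. It lies in the unit ball, and
$$V(\theta)=V(0)-2\theta^T\theta^*+\|\theta\|^2=V(\theta^*)+\|\theta-\theta^*\|^2. \tag{2}$$

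**Definition 2.1** *The minimax sample complexity $N^*(n,L,K,\eta)$ of a class of systems is the smallest $N$ for which some criterion $\hat V$, computed from $N$ data points, satisfies*
$$\sup_{\|\theta\|\le1}|\hat V(\theta)-V(\theta)|\le K \tag{3}$$
*with probability at least $1-\eta$ for every system in the class.* ∎

A criterion satisfying (3) yields an estimate with $\|\hat\theta-\theta^*\|\le K$. Indeed, for every unit vector $v$, the number $(\hat V(-v)-\hat V(v))/4$ is within $K/2$ of $v^T\theta^*$, and we may take any $\hat\theta$ with the same property. Conversely, estimates of $V(0)$ and $\theta^*$ with errors at most $K/3$ give (3) on substitution in (2). We can therefore work with $\theta^*$ and $V(0)$.

## 3 Finite memory systems

### 3.1 Lower bounds

**Theorem 3.1 (Lower bound)** *Consider the framework* **A1–A4**, *and let $N\ge n\ge n_0$. For every estimate $\hat\theta$ there is a system of memory $n$ for which*
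$$\|\hat\theta-\theta^*\|^2\ge c\,\frac nN\ln\min\Big(n,\frac{2N}n\Big) \tag{4}$$
*with probability greater than $1/10$. If the input law has no atoms, the system can be chosen in the form $y(t)=f(\phi(t))$.* ∎

Proof. See Appendix A.2. ∎

The system used in the proof works as follows. At random instants it computes the cosine coefficients of its last $n/2$ inputs and selects those above a threshold, about a fraction $q$ of them. It then emits sinusoids at the selected frequencies, with slightly biased random signs.

Decreasing $q$ makes each bias harder to estimate, but also reduces its influence on $\theta^*$. These two effects cancel. What remains is the squared size $\ln(1/q)$ of a selected input coefficient. The fraction $q$ is limited by the number of frequencies and by the length of the record, which explains the minimum in (4).

The memory enters through a simpler bound.

**Lemma 3.2** *Consider the framework* **A1–A4**, *with $K\le K_0$ and $\eta\le1/10$. If an estimate satisfies $\|\hat\theta-\theta^*\|\le K$ with probability at least $1-\eta$ for every system, then $N\ge cK^{-2}L\ln(1/\eta)$.* ∎

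Proof. See Appendix A.3. ∎

### 3.2 Upper bound

To match these bounds we estimate the cross-correlation block by block, omitting the frequencies at which the input in the block is unusually strong.

A block consists of $r=\lceil L/n\rceil$ segments of $n$ data points. Put $D=2n-1$, and let $\omega$ range over the $D$ multiples of $2\pi/D$ in $[0,2\pi)$. For the block starting at time 1 and $h=0,\ldots,r-1$, define
$$U_h(\omega)=\frac1{\sqrt D}\sum_{|s|<n}u(hn+s)e^{-\mathrm i\omega s},\qquad Y_h(\omega)=\frac1{\sqrt D}\sum_{s=1}^ny(hn+s)e^{-\mathrm i\omega s}.$$
We average over segments, as in Welch (1967):
$$I(\omega)=\frac1r\sum_h|U_h(\omega)|^2,\qquad Z(\omega)=\frac{\sqrt D}{rn}\sum_hY_h(\omega)\overline{U_h(\omega)}.$$
For a threshold $\lambda\in(0,\infty]$, the block statistics are
$$X_k=\frac1{\sqrt D}\sum_{\omega:\,I(\omega)\le\lambda}Z(\omega)e^{\mathrm i\omega k}\quad(1\le k\le n),\qquad S=\frac1{rn}\sum_{t=1}^{rn}y^2(t). \tag{5}$$
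The vector $X$ is real by conjugate symmetry. We start a block every $3L$ samples and combine the blocks with the mean estimator of Lugosi and Mendelson (2019). This gives $\hat\theta$ from the vectors $X$ and $\hat S$ from the numbers $S$.

**Theorem 3.3 (Upper bound)** *Consider the framework* **A1–A4**, *without the normalisation of $y$. Let $0<K<1$, $\eta\le1/10$ and*
$$N\ge CK^{-2}\big(L\ln(1/\eta)+n\ln\min(n,1/K)\big).$$
*For a suitable $\lambda$, not depending on the system, with probability at least $1-\eta$*
$$\|\hat\theta-\theta^*\|\le K\sqrt{V(0)}\quad\text{and}\quad|\hat S-V(0)|\le KV(0).$$
∎

Proof. See Appendix A.4. ∎

### 3.3 Sample complexity

**Theorem 3.4** *Consider the framework* **A1–A4**. *For $1\le n\le L$, $K\le K_0$ and $\eta\le1/10$,*
$$c\le\frac{K^2\,N^*(n,L,K,\eta)}{L\ln(1/\eta)+n\ln\min(n,1/K)}\le C. \tag{6}$$
∎

Proof. See Appendix A.7. ∎

Suppose $L$ is proportional to $n$ and $\eta$ is fixed. At fixed accuracy the sample complexity is then linear in $n$. For $K\le n^{-a}$, with any fixed $a>0$, it is of order $K^{-2}n\ln n$. The theorem holds for each input law separately, so a binary input, for example, does not remove the logarithm.

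### 3.4 Remarks

**Least squares.** The LS estimate $\hat\theta_N$, computed from all the data, satisfies the following bound.

**Proposition 3.5** *Consider the framework* **A1–A4**, *and let $N\ge C(L+n\ln n)$. With probability at least $9/10$,*
$$\|\hat\theta_N-\theta^*\|^2\le C\,V(\theta^*)\,\frac{L+n\ln n}N.$$
∎

Proof. See Appendix A.5. ∎

By Theorem 3.1 and Lemma 3.2, LS therefore has the optimal order at this confidence level when, in addition, $N\ge n^{1+a}$ for a fixed $a>0$.

**Relative error.** WWM also consider relative deviations. Under a mild restriction on $K$ these have the same complexity, uniformly in the signal to noise ratio.

**Corollary 3.6** *Suppose in addition that $K^2\le1/\ln(2n)$. Then Theorem 3.4 remains true when (3) is replaced by*
$$|\hat V(\theta)-V(\theta)|\le KV(\theta)\quad\text{for all }\theta\in R^n.$$
∎

Proof. See Appendix A.5. ∎

## 4 Systems with independent subsampled data

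We now weaken finite memory to the property which the argument of WWM uses.

**A4a** For a known $L\ge n$ and every $t$, the data points $(\phi(t+iL),y(t+iL))$, $i\in\mathbb Z$, are independent. ∎

Thus $L$ is the spacing of the retained data points. Assumption F1 of WWM is stated for the outputs alone, but joint independence is needed. To see this, take Gaussian $u$ and $y(t)=\sigma(t)u(t-1)$, where $\sigma$ is an independent symmetric sign which switches very rarely. The output is iid, yet $\min V_N=0$ and $\min V=1$ until the first switch. Since **A4a** implies F1, the following lower bound applies under either reading.

### 4.1 Lower bound

**Theorem 4.1** *Let the input satisfy* **A1** *and be sub-Gaussian. Let $L\ge n$ and $N\ge L\max(n,\ln L)$. There is a disturbance $e$ such that the systems*
$$y(t)=\phi^T(t)\theta_0+e(t)/2,\qquad\|\theta_0\|\le1/2, \tag{7}$$
*satisfy* **A2**, **A3** *and* **A4a**, *have $\theta^*=\theta_0$, and have the following properties.*

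*(a) For every $t$, the sequence $e(t+iL)$, $i\in\mathbb Z$, is iid standard Gaussian and independent of the whole input.*

*(b) For every estimate $\hat\theta$ there is a $\theta_0$ for which $\|\hat\theta-\theta_0\|^2\ge cnL/N$ with probability greater than $1/10$.*

*(c) If $L\ge L_0$ and $\theta_0=0$, then with probability at least $1/2$ some $\theta$ in the unit ball satisfies*
$$V_N(\theta)\le\big(1-c\sqrt{nL/N}\big)V(\theta).$$
∎

Proof. See Appendix A.6. ∎

Each subsampled record thus follows the ideal linear Gaussian model exactly. The disturbance nevertheless contains a slow parameter drift, common to all the subsampled records and invisible in each one. Part (c) shows that the one-sided bound $V\le(1+K)V_N$, of the type studied by WWM, also needs order $nL/K^2$ samples when all the data are used.

### 4.2 Sample complexity

**Theorem 4.2** *Consider the framework* **A1–A3** *and* **A4a** *with sub-Gaussian input. For $K\le K_0$, $\eta\le1/10$ and $n\le L\le e^{n/K}$,*
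$$c\le\frac{K^2\,N^*(n,L,K,\eta)}{L\,(n+\ln(1/\eta))}\le C.$$
*The upper bound is attained using only every $L$th data point.* ∎

Proof. See Appendix A.7. ∎

## 5 Conclusions

We have determined the order of the sample complexity of the normalised FIR problem in the model order, the memory, the accuracy and the confidence. If only the independence of subsampled data is known, then under the conditions of Theorem 4.2 no method improves on the order $nL$ of WWM. Finite memory replaces this product by a sum, in which the model order is multiplied by the unavoidable factor $\ln\min(n,1/K)$.

We have not treated ARX models or $1<p<2$, and the result on relative error requires $K^2\le1/\ln(2n)$.

## A Proofs

### A.1 Preliminaries

**Testing.** Suppose two laws have Kullback–Leibler divergence $\Delta$. The two error probabilities of any test between them sum to at least $1-\sqrt{\Delta/2}$, and also to at least $e^{-\Delta}/2$ (Tsybakov (2009), Chapter 2). For $0<\alpha\le1/2$, random signs with means $\alpha$ and $-\alpha$ have divergence
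$$\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2.$$
We use Assouad's argument in the following form.

**Lemma A.1** *Let the system be indexed by a uniformly random $a\in\{-1,1\}^J$. Suppose $g_j^T\theta^*=\gamma_ja_j$ for fixed orthonormal vectors $g_j$ and numbers $\gamma_j\ge\gamma>0$. Suppose also that, for each $j$, every guess of $a_j$ from the data is wrong with probability at least $1/4$. Then every estimate has $\|\hat\theta-\theta^*\|^2\ge J\gamma^2/8$ with probability at least $1/7$.*

Proof. Guess $a_j$ by the sign of $g_j^T\hat\theta$, and let $H$ count the errors. Then $\|\hat\theta-\theta^*\|^2\ge H\gamma^2$. Since $H\le J$ and $EH\ge J/4$, we have $P(H\ge J/8)\ge1/7$. ∎

**Admissible systems.** Let $e$ be standard Gaussian white noise independent of $u$, and consider
$$y(t)=e(t)/2+\rho z(t),\qquad\|z(t)\|_{2p}\le C. \tag{8}$$
Since $\|e(t)/2-\phi^T(t)\theta\|_2\ge1/2$, the triangle inequality gives, for small $\rho$,
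$$\frac{\|\epsilon(t,\theta)\|_{2p}}{\|\epsilon(t,\theta)\|_2}\le\frac{\sqrt{\tau_0}+2\rho C}{1-2\rho C}.$$
We fix the constant $\rho>0$ so that this bound is strictly below $\sqrt\tau$ and $Ey^2(t)<1$.

**Triggers.** Given $m\ge1$, let $b(t)$ be iid Bernoulli variables with mean $1/m$. Call $s$ a *trigger* if $b(s)=1$ and $b(s-i)=0$ for $0<i<m$. Triggers are at least $m$ apart. The probability that a given time is a trigger is
$$\beta=m^{-1}(1-1/m)^{m-1}\in\big[e^{-1}/m,\ 1/m\big].$$

**Mean estimation.** Lugosi and Mendelson (2019) prove the following. Given $B\ge C\ln(2/\eta)$ iid vectors with mean $\mu$ and covariance $\Sigma$, there is an estimate, depending only on the vectors and $\eta$, such that with probability at least $1-\eta$
$$\|\hat\mu-\mu\|^2\le C\,\frac{\operatorname{tr}\Sigma+\|\Sigma\|\ln(2/\eta)}B. \tag{9}$$

### A.2 Theorem 3.1

**The systems.** Put $m=\lfloor n/2\rfloor$, $J=\lfloor(m-1)/2\rfloor$, $\bar p=\lceil p\rceil$ and
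$$q=\max\Big(\frac m{2N},\,m^{-1/(2\bar p)}\Big),\qquad\alpha^2=\frac m{32qN}. \tag{10}$$
Then $\alpha\le1/4$, and $q\le1/2$ for $n\ge n_0$. Let $x$ be the level which the absolute value of a standard Gaussian variable exceeds with probability $q$. Then $x^2\ge c\ln(1/q)$.

For $1\le j\le J$, let $\omega_j=2\pi j/m$ and $c_j(i)=\sqrt{2/m}\cos(\omega_ji)$, $0\le i<m$. These vectors are orthonormal. Define
$$\xi_j(s)=\sum_{i=0}^{m-1}c_j(i)u(s-m+i),\qquad\zeta_j(s)=\operatorname{sgn}(\xi_j(s))\,1\{|\xi_j(s)|>x\}.$$
Given $a\in\{-1,1\}^J$, let $\sigma_j(s)$ be independent signs with mean $\alpha a_j$. The sequences $u$, $b$, $e$ and $\sigma$ are independent. For every trigger $s$ set
$$z(s+i)=q^{-1/2}\sum_{j=1}^J\sigma_j(s)\zeta_j(s)c_j(i),\qquad0\le i<m,$$
and set $z=0$ at all other times. Define $y$ by (8), with $w=(b,\sigma,e)$. This is a causal time invariant system with memory at most $2m\le n$.

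**Moments.** We use the following theorem of Bentkus (2005). If independent centred vectors $W_i\in R^d$ have a sum with identity covariance, then on every convex set the law of the sum differs from the standard Gaussian law by at most $Cd^{1/4}\sum_iE\|W_i\|^3$.

For $d\le\bar p$ distinct coefficients $\xi_{j_1}(s),\ldots,\xi_{j_d}(s)$, this error is at most $Cm^{-1/2}$. The region where all $d$ coordinates exceed $x$ in absolute value is a disjoint union of $2^d$ convex sets. Hence
$$\big|P\big(\zeta_{j_1}(s)\cdots\zeta_{j_d}(s)\ne0\big)-q^d\big|\le Cm^{-1/2}.$$
By (10), this probability is at most $Cq^d$. Since $q\ge m^{-1/4}$, we also have, for $n\ge n_0$,
$$q/2\le P(\zeta_j(s)\ne0)\le2q. \tag{11}$$
Expanding the power and using $mq\ge1$ gives
$$E\Big(\sum_j\zeta_j^2(s)\Big)^{\bar p}\le C\sum_{d=1}^{\bar p}(mq)^d\le C(mq)^{\bar p}.$$

Now let $a$ be uniformly random. For a single $s$, the signs $\sigma_j(s)$ are then independent and symmetric, and they are independent of $(u,b)$. At most one trigger contributes to $z(t)$, and $c_j^2(i)\le2/m$. Khintchine's inequality, applied conditionally on $(u,b)$, therefore bounds the average over $a$ of $Ez^{2\bar p}(t)$ by a constant.

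By Markov's inequality, there is a set $\mathcal G$ containing at least 99% of the vectors $a$ on which $\|z(t)\|_{2p}\le C$. With $\rho$ chosen as in A.1, the systems with $a\in\mathcal G$ satisfy **A2–A4**.

**The best FIR model.** Put $d_j(i')=E[\zeta_j(s)u(s-m+i')]$. This vanishes unless $0\le i'<m$. Summing over the position of the trigger gives
$$\theta_k^*=\rho\beta\alpha q^{-1/2}\sum_ja_j\sum_{i=0}^{m-1}c_j(i)\,d_j(i+m-k).$$
For $1\le l\le J$, let $g_l\in R^n$ have entries $m^{-1/2}\cos(\omega_lk)$ for $k\le2m$ and zero otherwise. These vectors are orthonormal. Each pair $0\le i,i'<m$ corresponds to the lag $k=i+m-i'\in[1,2m-1]$, and
$$\sum_{i=0}^{m-1}c_j(i)\cos\big(\omega_l(i+m-i')\big)=\frac m2\,c_l(i')\,1\{j=l\}.$$
Also $\sum_{i'}c_l(i')d_l(i')=E[\zeta_l(s)\xi_l(s)]$, which is at least $xq/2$ by (11). Thus $g_l^T\theta^*=\gamma_la_l$, where
$$\gamma_l=\frac{\rho\beta\alpha}2\sqrt{\frac mq}\;E[\zeta_l(s)\xi_l(s)]\ge c\,\alpha x\sqrt{\frac qm}\ge c\sqrt{\frac{\ln(1/q)}N}. \tag{12}$$

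**Information in the data.** Reveal all of $u$, $b$ and $e$. Reveal also each $\sigma_j(s)$ for which $s\in(1-m,N]$ is a trigger and $\zeta_j(s)\ne0$. These quantities determine the data.

Which signs are revealed depends only on $(u,b)$. By (11), the expected number revealed for a given $j$ is at most $2q\beta(N+m)\le4qN/m$. Changing $a_j$ alone therefore produces a divergence of at most
$$4\alpha^2\cdot4qN/m=1/2.$$
So every guess of $a_j$ is wrong with probability at least $1/4$.

Lemma A.1 and (12) now give squared error at least $cn\ln(1/q)/N$ with probability at least $1/7$. For some $a\in\mathcal G$ this probability is at least $1/7-1/100>0.13$. Finally, (10) gives $\ln(1/q)\ge c\ln\min(n,2N/n)$, which proves (4).

**Removing the noise.** Fix this $a$, and suppose the input law has no atoms. Partition $R$ into $M$ cells of equal input probability. Draw a table which assigns an independent copy of $w(0)$ to each cell, and replace $w(t)$ by the entry for the cell containing $u(t-1)$. Each table defines a system $y(t)=f(\phi(t))$.

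When the relevant inputs lie in distinct cells, the entries read are iid and independent of the inputs. Averaged over tables, the law of the record is therefore within $(N+n)^2/M$ of the original law in total variation.

Let $\mu$ be the original law of $(\phi(0),y(0))$, and let $\mu_M$ be its law given the table. Apply the same coupling to one input window and to two independent input windows. For bounded continuous $F$, it shows that the mean of $\int F\,d\mu_M$ tends to $\int F\,d\mu$ and that its variance tends to zero. Hence $\mu_M\to\mu$ weakly in probability as $M\to\infty$.

The law of $\phi(0)$ is fixed, and $E\int|y|^{4p}d\mu_M$ is bounded in $M$, because $z$ is bounded and the tabulated values of $e$ are Gaussian. The convergence therefore holds in the Wasserstein distance of order $2p$. Since $\mu$ has a nonsingular second moment matrix, the quantities $\theta^*$, $Ey^2(t)$ and the supremum of the ratio in **A3** all converge in probability.

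The inequalities in A.1 were strict. For large $M$, some table thus gives an admissible system for which (4) holds, with a smaller $c$, with probability greater than $1/10$. ∎

### A.3 Lemma 3.2

Use triggers with $m=\lceil L/2\rceil$. For each trigger $s$ put $z(s+i)=\sigma(s)u(s+i-1)$ for $0\le i<m$, and put $z=0$ elsewhere. The signs $\sigma(s)$ are iid, with mean $\alpha$ in one system and $-\alpha$ in the other. Here $\alpha=3K/\rho$, which is at most $1/2$ for $K\le K_0$.

Both systems (8) satisfy **A2–A4**. Their first coefficients are $\theta_1^*=\pm\rho m\beta\alpha$, which differ by more than $2K$. An estimate as in the lemma thus gives a test with both error probabilities at most $\eta$.

Revealing $u$, $b$, $e$ and the signs at the triggers in $(1-m,N]$ bounds the divergence by $4\alpha^2(N/m+1)$. Consequently
$$4\alpha^2(N/m+1)\ge\ln\frac1{4\eta}\ge\frac13\ln\frac1\eta.$$
The lemma follows for sufficiently small $K_0$. ∎

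### A.4 Theorem 3.3

We first bound the averaged periodogram, using only four moments of the input.

**Lemma A.2** *We have $\|I(\omega)\|_2\le C$ and $\|\max_\omega I(\omega)\|_2\le C(1+\ln(2n)/r)$. There is a constant $C_1$ such that, for every integer $1\le\nu\le4\sqrt n$ and $\lambda=C_1(1+\nu/r)$,*
$$E\big[I(\omega)1\{I(\omega)>\lambda\}\big]\le C\big(e^{-\nu}+n^{-1/2}\big).$$

Proof. Write $u=u'+u''$, where $u'$ is $u1\{|u|\le n^{1/4}\}$ minus its mean. By (1),
$$E|u''|\le Cn^{-3/4},\qquad E|u''|^2\le Cn^{-1/2},\qquad E|u''|^4\le C.$$
The sum $T_h=\sum_{|s|<n}|u''(hn+s)|$ therefore has mean at most $Cn^{1/4}$ and centred fourth moment at most $Cn$.

Put $R^2=(rD)^{-1}\sum_hT_h^2$, and let $A^2(\omega)$ be $I(\omega)$ computed from $u'$. Then
$$\sqrt{I(\omega)}\le A(\omega)+R,\qquad\|R\|_4\le Cn^{-1/4}. \tag{13}$$

Let $U_h'$ be the transform of $u'$. Its real and imaginary parts are sums of independent centred terms, each bounded by $2n^{-1/4}$, with total variance at most one. Bernstein's inequality gives $\|U_h'\|_{2i}\le C(\sqrt i+in^{-1/4})$. Hence $E|U_h'|^{2i}\le C^ii!$ for integers $i\le4\sqrt n$.

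Segments of the same parity use disjoint inputs. For a sum over $r'\le r$ such segments, the multinomial theorem gives
$$E\Big(\sum_h|U_h'|^2\Big)^\nu\le C^\nu\,\nu!\binom{\nu+r'-1}{\nu}\le C^\nu(\nu+r)^\nu.$$
Adding the two parities, we obtain
$$\|A^2(\omega)\|_\nu\le C_2(1+\nu/r),\qquad1\le\nu\le4\sqrt n. \tag{14}$$

The first claim follows from (13) and (14) with $\nu=2$. For the second, take $\nu=\lceil\ln D\rceil+2$ and use $\|\max_\omega A^2\|_\nu\le D^{1/\nu}\max_\omega\|A^2\|_\nu$.

For the third, take $C_1=4e^2C_2$. By (13),
$$I\,1\{I>\lambda\}\le4A^2\,1\{4A^2>\lambda\}+4R^2.$$
The first term has expectation at most $\lambda^{1-\nu}E(4A^2)^\nu\le\lambda e^{-2\nu}\le Ce^{-\nu}$. The second has expectation at most $Cn^{-1/2}$. ∎

Proof. (Theorem 3.3) For $\lambda=\infty$, Fourier inversion in (5) gives
$$X=\frac1{rn}\sum_{t=1}^{rn}\phi(t)y(t),$$
which has mean $\theta^*$. There is no wrap-around, because $|s-k|<n$ for $1\le s,k\le n$. The Fourier map in (5) is a unitary map followed by a restriction of coordinates, so it is a contraction.

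Put $Q(\omega)=(rn)^{-1}\sum_h|Y_h(\omega)|^2$. The Schwarz inequality, Parseval's identity and (1) give
$$|Z(\omega)|^2\le2Q(\omega)I(\omega),\qquad\sum_\omega Q(\omega)=S,\qquad\|S\|_2\le\tau V(0). \tag{15}$$
Write $\Lambda=\ln\min(n,1/K)$. We choose $\lambda$ in two cases.

If $K\ge n^{-1/4}$, take $\lambda$ from Lemma A.2 with $\nu=\lceil2\ln(1/K)\rceil$. By (15) and the Schwarz inequality,
$$\|EX-\theta^*\|^2\le2\sum_\omega EQ(\omega)\;E\big[I(\omega)1\{I(\omega)>\lambda\}\big]\le CK^2V(0).$$
Moreover $\|X\|^2\le2\lambda S$.

If $K<n^{-1/4}$, take $\lambda=\infty$. Then $X$ is unbiased, $\ln n\le4\Lambda$, and
$$E\|X\|^2\le2E\big[S\max_\omega I(\omega)\big]\le CV(0)\big(1+\ln(2n)/r\big). \tag{16}$$

In both cases the covariance $\Sigma$ of $X$ satisfies $\operatorname{tr}\Sigma\le CV(0)(1+\Lambda/r)$.

For a unit vector $v$, let $\hat v$ be its image under the adjoint of the Fourier map, so that $\sum_\omega|\hat v(\omega)|^2\le1$. By (15) and Lemma A.2,
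$$E(v^TX)^2\le2E\Big[S\sum_\omega|\hat v(\omega)|^2I(\omega)\Big]\le CV(0).$$
Thus $\|\Sigma\|\le CV(0)$.

Since $rn<2L$, the $B=\lfloor N/(3L)\rfloor$ blocks are iid by **A4**. Since $L/r\le n$, the assumption on $N$ gives
$$B\ge CK^{-2}\big(1+\Lambda/r+\ln(1/\eta)\big).$$
Apply (9) to $X$ and to $S$, each with failure probability $\eta/2$. The errors are at most $CK\sqrt{V(0)}$ and $CKV(0)$. Finally replace $K$ by $K/C$. This increases $\Lambda$ by at most a constant, which is absorbed because $n\le L$. ∎

### A.5 Proposition 3.5 and Corollary 3.6

Proof. (Proposition 3.5) The residual $\epsilon(t,\theta^*)$ has memory $L$, is uncorrelated with $\phi(t)$, and satisfies $\|\epsilon(t,\theta^*)\|_4^2\le\tau V(\theta^*)$. Split the record into consecutive blocks of length $rn$, padding the residual with zeros in the last block. The argument for (16) applies to each block, with the residual in place of $y$. The block sums have zero mean, and nonadjacent ones are independent. Hence
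$$E\Big\|\frac1N\sum_{t=1}^N\phi(t)\epsilon(t,\theta^*)\Big\|^2\le CV(\theta^*)\,\frac{L+n\ln n}N. \tag{17}$$

Next put $G=n^{-1}\sum_{t=1}^n\phi(t)\phi^T(t)$. Then $EG=I_n$ and
$$(EG^2)_{kk'}=n^{-2}\sum_{t,s,l=1}^nE\big[u(t-k)u(t-l)u(s-l)u(s-k')\big].$$
Two of the three pairings contribute $1\{k=k'\}$ each. The third forces $2l=k+k'$ and $t-s=k-l$, and contributes at most $1/n$. The fourth cumulant contributes $1\{k=k'\}(Eu^4-3)/n$. Summing along rows gives $\|EG^2\|\le C$.

For a small constant $x>0$ we therefore have
$$Ee^{-xG}\preceq(1-x+Cx^2)I_n\preceq e^{-3x/4}I_n.$$
Alternate segments provide $B=\lfloor N/(2n)\rfloor$ independent copies $G_i$ of $G$. The matrix Laplace bound (Tropp (2012), Theorem 3.6) gives
$$P\Big(\lambda_{\min}\Big(\sum_iG_i\Big)\le B/2\Big)\le e^{xB/2}\operatorname{tr}\exp\big(B\ln Ee^{-xG}\big)\le ne^{-xB/4}\le\frac1{20}.$$
Outside this event, $N^{-1}\sum_t\phi(t)\phi^T(t)\succeq I_n/8$. The normal equations, (17) and Markov's inequality finish the proof. ∎

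Proof. (Corollary 3.6) The lower bound follows from Theorem 3.4, because $V\le4$ on the unit ball.

For the upper bound, run LS on $\lceil C\ln(1/\eta)\rceil$ records of length $C(L+n\ln n)$, separated by gaps of length $L$. The restriction on $K$ makes their total length at most $CK^{-2}L\ln(1/\eta)$. By Proposition 3.5 and Hoeffding's inequality, with probability at least $1-\eta/2$ more than half of the estimates are within $\sqrt{V(\theta^*)}$ of $\theta^*$.

Following Hsu and Sabato (2016), select the estimate $\theta_1$ which is the centre of the smallest ball containing more than half of them. On the event above, $\|\theta_1-\theta^*\|\le3\sqrt{V(\theta^*)}$. By (2), for every $\theta$,
$$V(\theta_1)\le10V(\theta),\qquad\|\theta-\theta_1\|\le4\sqrt{V(\theta)}.$$

After another gap, apply Theorem 3.3 with failure probability $\eta/2$ to the output $\epsilon(t,\theta_1)$. Substitution in (2) gives a criterion with
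$$|\hat V(\theta)-V(\theta)|\le KV(\theta_1)+2K\sqrt{V(\theta_1)}\,\|\theta-\theta_1\|\le CKV(\theta).$$
Rescaling $K$ completes the proof. ∎

### A.6 Theorem 4.1

**The disturbance.** Put $l=\lceil1001N/L\rceil$. An $l\times n$ matrix of independent copies of the input has norm at most $C(\sqrt l+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin (2018), Theorem 4.4.5). Since $l\ge n$, there is a constant $C_3\ge1$ such that its squared norm is at most $C_3l/2$ with probability at least $1-2e^{-l}$. Put $\kappa^2=1/(C_3l)$.

Let $w(t)=(b(t),\xi(t),g(t))$ have independent components. Here $b(t)$ is Bernoulli with mean $1/(100N)$, $\xi(t)$ is $\mathcal N(0,\kappa^2I_n)$, and $g(t)$ is standard Gaussian. Call the times with $b(t)=1$ *restarts*. Let $R(t)$ be the last restart at or before $t$, and define the drift $\delta(t)=\xi(R(t))$.

For a given $t$, list the times in $[R(t),t]$ which are congruent to $t$ modulo $L$ as $t_1<\cdots<t_i=t$. Define
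$$\psi(t)=\phi(t)\;1\Big\{\kappa^2\Big\|\sum_{j\le i}\phi(t_j)\phi^T(t_j)\Big\|\le\frac12\Big\}.$$
Let $\Psi_i$ have rows $\psi^T(t_1),\ldots,\psi^T(t_i)$. The norm inside the indicator is nondecreasing in $i$, so $\kappa^2\|\Psi_i\|^2\le1/2$.

Let $\Gamma_i$ be the lower triangular Cholesky factor of $I_i-\kappa^2\Psi_i\Psi_i^T$. Let $v(t)$ be the last entry of $\Gamma_i[g(t_1),\ldots,g(t_i)]^T$, and set
$$e(t)=\psi^T(t)\delta(t)+v(t).$$
This rule is causal and time invariant.

**Part (a).** The leading principal submatrices of $\Gamma_i$ are the earlier factors $\Gamma_j$. Hence
$$[e(t_1),\ldots,e(t_i)]^T=\Psi_i\,\delta(t)+\Gamma_i[g(t_1),\ldots,g(t_i)]^T.$$
Given $(u,b)$, this vector is centred Gaussian with covariance $\kappa^2\Psi_i\Psi_i^T+\Gamma_i\Gamma_i^T=I_i$. Different intervals between restarts use independent values of $\xi$ and $g$. This proves (a).

It follows that the systems (7) satisfy **A4a**, that $\theta^*=\theta_0$ and $Ey^2(t)\le1/2$, and that the ratio in **A3** is at most $\tau_0$.

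**Part (b).** Let $\mathcal E$ be the event that:

- there is no restart in $[1,N]$;
- there is a restart in $(-1000N,0]$;
- $\psi(t)=\phi(t)$ for $1\le t\le N$.

This event depends only on $(u,b)$. Each residue class has at most $l$ points in $(-1000N,N]$, and its regressors use disjoint inputs. Since $l\ge1001\max(n,\ln L)$,
$$P(\mathcal E)\ge1-0.01-e^{-10}-2Le^{-l}\ge0.98.$$
The vector $\delta=\delta(1)$ is $\mathcal N(0,\kappa^2I_n)$ and independent of $(u,b,g)$. On $\mathcal E$,
$$y(t)=\phi^T(t)(\theta_0+\delta/2)+v(t)/2,\qquad1\le t\le N, \tag{18}$$
and $v$ is a function of $(u,b,g)$.

Take $\theta_0=\kappa a/4$ with $a$ uniform on $\{-1,1\}^n$. Then $\|\theta_0\|\le1/2$. Given $(u,b,g)$ in $\mathcal E$, the data are a function of $a/2+\delta/\kappa$. Every guess of $a_j$ is therefore wrong with probability at least $P(\mathcal N(0,1)>1/2)>1/4$.

Apply Lemma A.1 conditionally, with the coordinate vectors. The squared error is at least $n\kappa^2/128\ge cnL/N$ with probability at least $0.98/7>1/10$. The same bound then holds for some fixed $a$.

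**Part (c).** Let $\theta_0=0$, $d=\delta/\|\delta\|$ and $\theta=d/2$. Then $4V(\theta)=2$. On $\mathcal E$, (18) gives
$$4V_N(\theta)=\frac1N\sum_{t=1}^N\big(v(t)-(1-\|\delta\|)\,\phi^T(t)d\big)^2.$$
Given $(u,b,\xi)$, the vector $[v(1),\ldots,v(N)]^T$ is centred Gaussian with covariance at most $I_N$. Also $d$ is independent of $u$. We therefore have three bounds:

- $N^{-1}\sum v^2(t)$ has conditional mean at most 1 and conditional variance at most $2/N$.
- $N^{-1}\sum v(t)\phi^T(t)d$ has second moment at most $1/N$.
- $N^{-1}\sum(\phi^T(t)d)^2$ has mean 1 and, by (1), variance at most $2n\tau^2/N$.

Since $\|\delta\|^2/\kappa^2$ is $\chi^2_n$ and $n\kappa^2\le10^{-3}$, we have $c\sqrt{nL/N}\le\|\delta\|\le1$ with probability at least $0.9$. By Chebyshev's inequality, with probability at least $1/2$,
$$4V_N(\theta)\le2-c\sqrt{nL/N}+C\sqrt{n/N}.$$
This proves (c) for $L\ge L_0$. ∎

### A.7 Theorems 3.4 and 4.2

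We use the reductions following Definition 2.1, and the fact that a method which succeeds with $N$ data points also succeeds with more.

Proof. (Theorem 3.4) The upper bound is Theorem 3.3. Lemma 3.2 gives $N^*\ge cK^{-2}L\ln(1/\eta)$.

Write $\Lambda=\ln\min(n,1/K)$. If $n<n_0$, then $n\Lambda\le L\ln n_0$ and nothing more is needed. Otherwise let $c_1$ be the constant in (4), and put $N_1=\lfloor c_1n\Lambda/(2K^2)\rfloor$. For $K\le K_0$ we have $N_1\ge n/K$, so the right hand side of (4) at $N=N_1$ is at least $2K^2$. Hence $N^*>N_1$. Averaging the two lower bounds gives (6). ∎

Proof. (Theorem 4.2) Since **A4** implies **A4a**, Lemma 3.2 again gives $N^*\ge cK^{-2}L\ln(1/\eta)$.

Let $c_1$ be the constant in Theorem 4.1(b), and put $N_1=\lfloor c_1nL/(2K^2)\rfloor$. For $K\le K_0$ we have $N_1\ge nL/K\ge L\max(n,\ln L)$. Theorem 4.1(b) then gives $N^*>N_1$.

For the upper bound, keep every $L$th data point. By (1), the covariance of $\phi(t)y(t)$ has norm at most $\tau^2$ and trace at most $n\tau^2$, and the variance of $y^2(t)$ is at most $\tau^2$. By (9), $CK^{-2}(n+\ln(1/\eta))$ retained points suffice to estimate both $\theta^*$ and $V(0)$ within $K/3$, with probability at least $1-\eta$. ∎
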